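\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Inference with infinite-channel convolutional Stable neural networks is equivalent to breaking parallel cryptography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite-channel limit of a Gaussian convolutional neural network is a Gaussian process, whose posterior is computed by linear algebra. \citet{bracale} found the limit for $\alpha$-Stable parameters and asked for efficient inference algorithms for it. We show that, for every $\alpha<2$, every depth and a wide class of sigmoidal activations, inference with this limit is intractable if and only if there are one-way functions computable in logarithmic depth. Such functions exist if factoring, discrete logarithms or standard lattice problems are hard. The hardness holds for typical labels drawn from the model itself, and the gap is the largest possible: the exact posterior predicts a test outcome with probability tending to one, while no efficient algorithm beats a coin. The proof shows that weight sharing and average pooling make a typical Stable network evaluate any prescribed local Boolean map on the signs of its own filters.
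\end{abstract}

\section{Introduction}
A neural network (NN) with random parameters defines a prior on functions. With iid Gaussian parameters this prior converges to a Gaussian process (GP) as the width grows \citep{neal}, and the same holds for a convolutional NN (CNN) as the number of channels grows \citep{novak,garriga}. Regression with the limit takes polynomial time, but no hidden unit has a visible effect on its output. \citet{neal} proposed Stable weights in order to keep such hidden features. The resulting limits were established by \citet{der}, \citet{favaro20} and \citet{jung} for fully connected NNs, and by \citet{bracale} for CNNs, where the limit is called the convolutional Stable process (CSP). \citet{bracale} close by asking for efficient inference algorithms for the CSP, and \citet{favaro23} raise the same problem for fully connected NNs. Since then, \citet{soto} has proved convergence of posteriors, and \citet{loria24,loria25} have designed Monte Carlo methods for shallow NNs in low dimension and for a different deep Stable model. These works do not decide whether inference is possible in polynomial time.

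In this paper we answer that question for the CSP with a sigmoidal activation. The setting favours the algorithm: i) the labels are drawn from the model, with known hyperparameters; ii) the images are fixed independently of the weights, and may be preprocessed without limit; iii) the algorithm only has to beat a coin on a binary question that the exact posterior answers with probability tending to one. We show that for every $\alpha<2$ this is impossible, provided that one-way functions exist in the parallel complexity class $\NC^1$. Conversely, if they do not exist, the posterior predictive distribution can be sampled efficiently to any inverse-polynomial accuracy. The assumption is therefore necessary as well as sufficient, and under it the Gaussian case $\alpha=2$ is the only tractable one.

The closest earlier results are the following. \citet{dv20} prove that shallow CNNs with iid weights are hard to learn. Their input distribution is chosen after the weights, so the result does not concern the posterior of a regression model. \citet{song} prove hardness for one random neuron with a periodic activation. Our oscillating sums over positions can be seen as a way of obtaining periodic units from sigmoidal ones. \citet{gupta} show that posterior sampling is hard for a prior built out of a one-way function. Here the prior is given, has iid weights and infinitely many units, and only the images can be chosen. Local pseudorandom generators were used for hardness of learning by \citet{dv21}. Our converse rests on \citet{il}, and \citet{ren} characterize the same assumption by a problem in Kolmogorov complexity.

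Section \ref{sec:def} fixes the notation and the cryptographic notions. Section \ref{sec:model} describes the CSP and the inference problem. Section \ref{sec:main} states the results and Section \ref{sec:concl} discusses their scope. The proofs are in the supplementary materials (SM).

\section{Notation and definitions}\label{sec:def}
Write $[n]=\{1,\dots,n\}$, $\St(\alpha,\sigma)$ for the law with characteristic function $e^{-\sigma^\alpha|t|^\alpha}$, and TV for total variation distance. All objects are indexed by a size parameter $\lambda$, which tends to infinity in a fixed infinite set $\mathbb I\subseteq\N$. A quantity is \emph{polynomial} if it is bounded by a fixed power of $\lambda$, and \emph{negligible} if it is eventually smaller than every power of $1/\lambda$. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $c$ may change from line to line and never depend on $\lambda$.

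An \emph{efficient circuit} is a family of randomized Boolean circuits of polynomial size. It reads a real input through polynomially many binary digits. This includes every polynomial-time randomized algorithm. Let $Q:\{\pm1\}^n\to\{\pm1\}^m$ with $n,m$ polynomial, and let $s$ be uniform on $\{\pm1\}^n$. The map $Q$ is:
\begin{itemize}
\item \emph{in $\NC^1$} if it has circuits of fan-in two and depth $O(\log\lambda)$;
\item \emph{local} if each output depends on at most $\ell$ inputs, for a constant $\ell$;
\item \emph{one-way} if every efficient circuit finds a preimage of $Q(s)$ with negligible probability;
\item \emph{distributionally one-way} if there is $c$ such that, for every efficient circuit $\mathcal A$ and all large $\lambda$, the pairs $(s,Q(s))$ and $(\mathcal A(Q(s)),Q(s))$ are at TV distance more than $\lambda^{-c}$;
\item a \emph{pseudorandom generator} (PRG) if $m>n$ and every efficient circuit has negligible advantage in distinguishing $Q(s)$ from a uniform string.
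\end{itemize}
We use two known results. Their reductions treat each $\lambda$ separately, so they apply to circuits and to any $\mathbb I$.
\begin{itemize}
\item[\textbf{C1)}] If there is a one-way function in $\NC^1$, there is a local PRG \citep{hrv,aik}.
\item[\textbf{C2)}] If there is a distributionally one-way function in $\NC^1$, there is a one-way function in $\NC^1$ \citep{il,yao,aik}.
\end{itemize}
One-way functions in $\NC^1$ follow from each of the usual assumptions on factoring, discrete logarithms and lattices; see \citet{aik}.

\section{Stable convolutional networks}\label{sec:model}
\textbf{The infinite-channel limit.} Fix a depth $L\ge2$, a spatial dimension $S\ge1$ and finite nonempty filter windows $\mathbf G^{(1)},\dots,\mathbf G^{(L)}\subset\Z^S$. An image $x$ assigns a colour $x_p\in\R^{C^{(0)}}$ to each position $p\in(\Z/P\Z)^S$. With stride one and circular padding, the CNN with $C$ channels is
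\[
f^{(1)}_{i,p}=b^{(1)}_i+\sum_{g\in\mathbf G^{(1)}}\langle W^{(1)}_{i,g},x_{p+g}\rangle,\qquad
f^{(l)}_{i,p}=b^{(l)}_i+\frac1{C^{1/\alpha}}\sum_{j\in[C]}\sum_{g\in\mathbf G^{(l)}}W^{(l)}_{i,j,g}\,\phi(f^{(l-1)}_{j,p+g}).
\]
Under the assumptions below, Theorem 1 of \citet{bracale} states that each channel converges in finite-dimensional distributions as $C\to\infty$. The limit $f^{(l)}$ is the CSP. Its first layer is as above, and for $l\ge2$ and finitely many coefficients $t_{p,x}$,
\begin{equation}\label{eq:csp}
-\log\E\exp\Big\{\ii\sum_{p,x} t_{p,x}f^{(l)}_p(x)\Big\}
=\sigma_b^\alpha\Big|\sum_{p,x} t_{p,x}\Big|^\alpha+\sigma_w^\alpha\sum_{g\in\mathbf G^{(l)}}\E\Big|\sum_{p,x} t_{p,x}\phi(f^{(l-1)}_{p+g}(x))\Big|^\alpha .
\end{equation}
The readout on positions is global average pooling, $F(x)=P^{-S}\sum_pf^{(L)}_p(x)$.

\medskip\noindent\textbf{Regression with $K$ inputs.} A \emph{regression problem} consists of deterministic images $x_1,\dots,x_K$, split into training and test images, and a noise level $\tau>0$. The numbers $K$, $C^{(0)}$, $P$, $\tau$, $1/\tau$ and the absolute pixel values are polynomial. The labels are
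\[
Y_j=F(x_j)+\tau Z_j,\qquad j\in[K],
\]
where the letter $Z$ always denotes independent standard Gaussian noise. A \emph{sampler} is a circuit that maps the training labels $Y_{\rm tr}$ to a vector $\mu$, meant as a posterior draw of $F$ at the test images. Its \emph{error} is the TV distance between $(Y_{\rm tr},Y_{\rm te})$ and $(Y_{\rm tr},\mu+\tau Z')$. This is the mean TV distance between the true and the reported predictive distributions. The circuit may depend on the images in any way.

\medskip\noindent\textbf{Assumptions on the parameters and on the activation function.}
\begin{itemize}
\item[\textbf{H1)}] All parameters are independent. Weights are $\St(\alpha,\sigma_w)$ and biases are $\St(\alpha,\sigma_b)$, with $0<\alpha<2$ and $\sigma_w,\sigma_b>0$.
\item[\textbf{H2)}] $\phi:\R\to[-1,1]$ is Lipschitz. There are $\phi_+\ne\phi_-$ and $\beta>0$ with $|\phi(\pm u)-\phi_\pm|\le cu^{-\beta}$ for $u\ge1$.
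\end{itemize}
Examples are tanh, erf, the logistic function, softsign and the clipped ReLU. Throughout, $r$ is a fixed number with $\max(1,\alpha)<r<2$.

\section{Main theorems: the complexity of inference}\label{sec:main}
All results assume H1) and H2). The first is unconditional. It says that on suitable images the CSP evaluates a prescribed local map on hidden uniform seeds, and reveals nothing else about them.

\begin{theorem}\label{thm:emul}[SM A]
Let $Q:\{\pm1\}^d\to\{\pm1\}^m$ be local, and let $\varepsilon\in(0,1]$ with $1/\varepsilon$ polynomial. There are polynomial integers $B,H$ and a regression problem with $C^{(0)}=d+2$, $\tau=\varepsilon/H$ and integer-valued images
\[
x_0\quad\text{and}\quad x_{a,I},\qquad a\in[m],\quad I\in\{\{1\},\dots,\{B\},[B]\},
\]
whose label vector is within TV distance $o(1)$ of
\begin{equation}\label{eq:ideal}
Y_0=U+\tau Z_0,\qquad Y_{a,I}=U+\frac1H\sum_{i\in I}A_iQ_a(s_i)+\tau Z_{a,I}.
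\end{equation}
Here $s_1,\dots,s_B$ are uniform on $\{\pm1\}^d$, and $(U,A),s_1,\dots,s_B,Z$ are independent. The amplitudes $A=(A_1,\dots,A_B)$ satisfy:
\begin{itemize}
\item[\rm A1)] $\sum_i|A_i|^r=O_P(\lambda^\delta)$ for every $\delta>0$;
\item[\rm A2)] $|\sum_iA_ie_i|^{-1}=O_P(1)$ if the $e_i$ are iid uniform signs independent of $A$.
\end{itemize}
\end{theorem}

The idea is as follows. Because weights are shared, pooling over a striped image evaluates a linear functional of a single random function of the colour. Along a line of bright colours this function jumps whenever a first-layer filter changes sign. A high-frequency Fourier coefficient along the line records the locations of the jumps, and a combination of nearby lines turns each location into $Q_a$ of the signs of the corresponding filter. The main difficulty is to control the infinitely many small jumps and their interactions through the deeper layers. This is where $\alpha<2$ is used.

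Our main result is the following.

\begin{theorem}\label{thm:main}[SM B]
The following statements are equivalent.
\begin{itemize}
\item[\rm i)] There is a one-way function in $\NC^1$.
\item[\rm ii)] There are a regression problem and $c_0>0$ such that every efficient sampler has error more than $\lambda^{-c_0}$ for all large $\lambda$.
\item[\rm iii)] There is a regression problem with one test image $x_K$ such that, given $Y_1,\dots,Y_{K-1}$, the exact posterior predicts $\sign(Y_K-Y_1)$ correctly with probability $1-o(1)$, while every efficient circuit does so with probability at most $1/2+o(1)$.
\end{itemize}
\end{theorem}

Statement iii) applies to all algorithms, including Markov chain, variational and finite-channel approximations. For $\alpha=2$, both ii) and iii) are false, by Gaussian conditioning. Statement i) involves neither $\alpha$ nor $L$ nor $\phi$, so one hidden layer with $\alpha=1.99$ is tractable exactly when every CSP considered here is. Finally, if i) fails for every $\mathbb I$, then every regression problem has efficient samplers of any prescribed inverse-polynomial error for all large $\lambda$. Otherwise the size of the smallest such sampler would be superpolynomial along some infinite set, and ii) would hold on that set.

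\medskip\noindent\textbf{A randomly held-out image.} In the proof of iii), the test image is of a different kind from the training images. A stronger assumption, which is standard for the generator of \citet{goldreich00} (see \citealp{dv21}), removes this feature.

\begin{theorem}\label{thm:holdout}[SM C]
Suppose that, for some $c_0\in(0,1)$, there is a local PRG with $\lambda$ inputs and $m=\lceil\lambda^{1+c_0}\rceil$ outputs. Then there is a regression problem with images $x_0,\dots,x_m$ having the following property. Let $a^*$ be uniform on $[m]$. Given $a^*$ and all labels except $Y_{a^*}$, the exact posterior predicts $\sign(Y_{a^*}-Y_0)$ correctly with probability $1-o(1)$, while every efficient circuit does so with probability at most $1/2+o(1)$.
\end{theorem}

\section{Conclusions}\label{sec:concl}
A general efficient inference algorithm for the CSP would break every one-way function in $\NC^1$, and for circuits this is the only obstacle. The hidden features that motivated Stable priors are thus incompatible, under standard assumptions, with the tractability of the GP limit.

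The hard images are synthetic, and nothing is claimed about natural images. Their side, their number of channels and $1/\tau$ grow polynomially, with exponents that we have not optimized. The channels can be traded for filter size, since a first layer with $\mathbf G^{(1)}=\{0\}$ on $C^{(0)}$ channels is the same as a non-overlapping filter of $C^{(0)}$ pixels on a one-channel image. Three cases are not covered: first-layer filters of bounded dimension, fully connected NNs, and activations outside H2). Within the class considered here, any guarantee for a practical algorithm must restrict the images or the noise level.

\appendix
\section*{\centering SUPPLEMENTARY MATERIALS}

\section*{SM: Stable random variables on a tree}
A symmetric Stable density $\pi$ is positive, continuous and bounded, and $\sup_u|u|\pi(u)$ is finite and does not depend on the scale. We use the LePage series \citep[Theorem 1.4.2]{st}. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and let the $\Theta_j$ be iid, bounded and independent of it. With independent uniform signs, $\sum_j\pm\Gamma_j^{-1/\alpha}\Theta_j$ converges a.s.\ and has law $\St(\alpha,(\E|\Theta_1|^\alpha/C_\alpha)^{1/\alpha})$, where $C_\alpha>0$ depends only on $\alpha$. Poisson descriptions of heavy-tailed NNs go back to \citet{neal}; see also \citet{lee23}.

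Consider the tree whose nodes are the words $v$ over $\N$ of length $|v|\le L-1$. The node $v$ lies in layer $l=L-|v|$, the root is $\emptyset$, and the leaves form layer $1$. Draw independently:
\begin{itemize}
\item a bias $b_v\sim\St(\alpha,\sigma_b)$ for each node, and a first-layer filter $(W_{v,g})_{g\in\mathbf G^{(1)}}$ for each leaf;
\item for each internal node $v$ in layer $l$, a Poisson process $(\Gamma_{vj})_j$, uniform signs, and iid uniform offsets $g_{vj}\in\mathbf G^{(l)}$.
\end{itemize}
Put $\xi_{vj}=\pm\sigma_w(C_\alpha|\mathbf G^{(l)}|/\Gamma_{vj})^{1/\alpha}$. Note that $\sum_j|\xi_{vj}|^r<\infty$ a.s. Define, for leaves and for internal nodes respectively,
\[
f_{v,p}(x)=b_v+\sum_g\langle W_{v,g},x_{p+g}\rangle,\qquad f_{v,p}(x)=b_v+\sum_j\xi_{vj}\,\phi(f_{vj,p+g_{vj}}(x)).
\]
The LePage series, applied to linear combinations, gives (\ref{eq:csp}) layer by layer. We may therefore take $f^{(L)}_p=f_{\emptyset,p}$.

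An \emph{assignment} is a family $X=(X_v)$ of $[-1,1]$-valued variables, indexed by the leaves, which is a function of the leaf parameters and the offsets. For $k\in\N\cup\{\infty\}$, set $X_v^k=X_v$ at the leaves, and at internal nodes
\[
h_v^k=b_v+\sum_{j\le k}\xi_{vj}X^k_{vj},\qquad X^k_v=\phi(h^k_v).
\]
Write $\Psi^k(X)=h^k_\emptyset$ and $\Psi=\Psi^\infty$. Each $f^{(L)}_p(x)$ equals $\Psi(X)$ for an assignment $X$. For a colour $z$, put
\[
w_v=\sum_gW_{v,g},\qquad X_v(z)=\phi(b_v+\langle w_v,z\rangle),\qquad\psi(z)=\Psi(X(z)).
\]
Thus $\psi(z)$ is the output on the constant image of colour $z$. The coordinates of $w_v$ are iid symmetric Stable. Every finite linear combination of values of $\psi$ is symmetric Stable or zero.

\section*{SM: some useful inequalities}
Let $\mathcal G$ be generated by all the $\Gamma_v$, and let $\|\cdot\|_q$ denote the $L^q$ norm \emph{conditional on} $\mathcal G$. Put $\nu=1/\alpha-1/r>0$.

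\begin{lemma}\label{lem:comp}
Fix $q\ge r$ and $\theta\in(0,1)$. For $k\in\N$ and $\delta\in(0,1]$ there are $\mathcal G$-measurable variables $\mathcal E_k$ and $\mathcal D_\delta$ with
\[
\E\min(1,\mathcal E_k)^\alpha\le ck^{-\alpha\nu\theta},\qquad\E\min(1,\mathcal D_\delta)^\alpha\le c\delta^{\alpha\theta},
\]
such that, for all assignments $X$ and $X'$:
\begin{itemize}
\item[\rm a)] $\|\Psi(X)-\Psi^k(X)\|_q\le\mathcal E_k$;
\item[\rm b)] if $\sup_v\|X_v-X'_v\|_q\le\delta$, then $\|\Psi^{k'}(X)-\Psi^{k'}(X')\|_q\le\mathcal D_\delta$ for every $k'\le\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Let the $\Theta_j$ be bounded variables that do not depend on the signs of $(\xi_{vj})_j$. Khintchine's inequality, the bound $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^r}$ and Minkowski's inequality in $L^{q/r}$ give
\begin{equation}\label{eq:type}
\Big\|\sum_j\xi_{vj}\Theta_j\Big\|_q\le c_q\Big(\sum_j|\xi_{vj}|^r\|\Theta_j\|_q^r\Big)^{1/r}.
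\end{equation}
Set $\bar\rho_v=\delta$ at the leaves, and at internal nodes
\[
\rho_v=c_q\Big(\sum_j|\xi_{vj}|^r\bar\rho_{vj}^{\,r}+\sum_{j>k}|\xi_{vj}|^r\Big)^{1/r},\qquad\bar\rho_v=\min(2,\mathrm{Lip}(\phi)\rho_v).
\]
Let $\mathcal E_k$ be $\rho_\emptyset$ computed with $\delta=0$, and let $\mathcal D_\delta$ be $\rho_\emptyset$ computed with $k=\infty$. Then a) and b) follow from (\ref{eq:type}) by induction on the layer.

The $\bar\rho_{vj}$ are iid and independent of $(\Gamma_{vj})_j$, so the points $\Gamma_{vj}\bar\rho_{vj}^{-\alpha}$ form a Poisson process of rate $\E\bar\rho_{v1}^\alpha$. Hence the first sum has the law of $(\E\bar\rho_{v1}^\alpha)^{r/\alpha}\sum_j|\xi_{vj}|^r$. The last series is positive $\alpha/r$-Stable, so it has all moments of order less than $\alpha/r$. The second sum has mean at most $ck^{1-r/\alpha}$ when $k>r/\alpha$. Apply $\min(1,u)\le u^{\theta_0}$ to the first sum and Jensen's inequality to the second. For any $\theta_0\in(0,1)$ this gives
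\[
\E\min(1,\rho_v)^\alpha\le c(\E\bar\rho_{v1}^\alpha)^{\theta_0}+ck^{-\alpha\nu}.
\]
Since $\bar\rho_v\le c\min(1,\rho_v)$, we can iterate over the layers with $\theta_0^{L-1}=\theta$.
\end{proof}

The next lemma bounds an oscillating sum of increments by their quadratic variation, with no smoothness assumption. It is close in spirit to the Markov type inequality of \citet{ball}.

\begin{lemma}\label{lem:osc}
Let $t_0<\dots<t_N$. For $v$ in a countable set let $\eta_v(t)=\zeta_v\sign(t-T_v)$. Here the $\zeta_v$ are iid uniform signs, and the $T_v$ are iid, atomless, independent of the signs, and satisfy $\Prob(t_0<T_v\le t_N)\le1/2$. Let $h$ be a real function of the signs, square integrable under the uniform measure, and put $\Delta_p=h(\eta(t_p))-h(\eta(t_{p-1}))$. For all real $a_1,\dots,a_N$,
\[
\E\Big(\sum_pa_p\Delta_p\Big)^2\le2\sum_pa_p^2\,\E\Delta_p^2 .
\]
\end{lemma}
\begin{proof}
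Put $u_p=\Prob(t_0<T_v\le t_p)$. Expand $h(\eta)=\sum_J\hat h_J\prod_{v\in J}\eta_v$ over finite sets $J$. The signs $\zeta_v$ make products over different sets orthogonal, at any two times. Therefore
\[
\E\big(h(\eta(t_p))-h(\eta(t_{p'}))\big)^2=\Omega(|u_p-u_{p'}|),\qquad\Omega(u)=2\sum_J\hat h_J^2\big(1-(1-2u)^{|J|}\big).
\]
The function $\Omega$ is nondecreasing and concave on $[0,1/2]$. By concavity, for $p<p'$,
\[
2\E\Delta_p\Delta_{p'}=\big[\Omega(u_{p'}-u_{p-1})-\Omega(u_{p'}-u_p)\big]-\big[\Omega(u_{p'-1}-u_{p-1})-\Omega(u_{p'-1}-u_p)\big]\le0 .
\]
By monotonicity,
\[
2\sum_{p'}\E\Delta_p\Delta_{p'}=\big[\Omega(u_p)-\Omega(u_{p-1})\big]+\big[\Omega(u_N-u_{p-1})-\Omega(u_N-u_p)\big]\ge0 .
\]
Together these give $\sum_{p'}|\E\Delta_p\Delta_{p'}|\le2\E\Delta_p^2$. Conclude with $|a_pa_{p'}|\le(a_p^2+a_{p'}^2)/2$.
\end{proof}

\section*{SM A}
Here we prove Theorem \ref{thm:emul}. By appending an output to $Q$, we may assume that $Q_m(s)$ is the first coordinate of $s$. Let $k\ge\max(\lambda,d,m)$ be an integer power of $\lambda$, to be chosen below, and set
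\[
B=k^{2L},\qquad V=k^{c_1},\qquad M=BV^3k^L,\qquad N=MV^2,\qquad R=N^{c_2}.
\]
The large integer constants $c_1\ge L+1$ and $c_2$ are fixed in the proofs of L1 and L3. They do not depend on the choice of $k$.

\medskip\noindent\textbf{Trigonometric form of $Q$.} Let $\chi(y)$ be the Fej\'er mean of order $V^3$ of the function $\sign\circ\sin$, evaluated at $y/V$. It is real, $|\chi|\le1$, and its Fourier coefficients have absolute sum at most $c\log V$. The Fej\'er kernel of this order has mass at most $c/V$ outside $[-V^{-2},V^{-2}]$. Hence $|\chi(y)-\sign y|\le c/V$ when $1/V\le|y|\le V$. Substitute $\chi(y_1),\dots,\chi(y_d)$ into the multilinear extension of $Q_a$, which involves at most $\ell$ variables. The result is a real function
\[
\tilde Q_a(y)=\sum_\kappa\hat Q_{a,\kappa}e^{\ii\langle\kappa,y\rangle},\qquad y\in\R^d,
\]
with polynomially many frequencies $\kappa\in V^{-1}\Z^d$, all satisfying $\sum_j|\kappa_j|\le\ell V^2$. Moreover,
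\begin{equation}\label{eq:trig}
\sum_\kappa|\hat Q_{a,\kappa}|\le\Lambda:=c(\log k)^\ell,\qquad|\tilde Q_a(y)-Q_a(\sign y)|\le\frac cV\quad\text{if all }|y_j|\in[1/V,V].
\end{equation}

\noindent\textbf{Lines of colours.} For $t\in[1,2]$ let $z(t,\kappa)=(t,-1,-\kappa/M)\in\R^{d+2}$. For a leaf $v$, write $w_v=w_{v,0}\,(1,T_v,y_v)$ with $T_v\in\R$ and $y_v\in\R^d$. Then
\[
\langle w_v,z(t,\kappa)\rangle=w_{v,0}\,(t-T_v^\kappa),\qquad T^\kappa_v=T_v+\langle\kappa,y_v\rangle/M .
\]
The variable $T_v^\kappa$ is a symmetric Stable variable divided by the independent variable $w_{v,0}$. So it is symmetric and independent of $\sign w_{v,0}$. If $\pi$ is the density of the numerator, the density of $T_v^\kappa$ at $t$ is
\begin{equation}\label{eq:dens}
\E\big[|w_{v,0}|\pi(tw_{v,0})\big]\le c/|t|,\qquad\text{uniformly in }\kappa .
\end{equation}
Define the saturated assignment $\bar X_v(z)=\phi_{\sign\langle w_v,z\rangle}$. Put $\bar\psi(z)=\Psi(\bar X(z))$ and $\bar\psi^k(z)=\Psi^k(\bar X(z))$. By (\ref{eq:dens}),
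\begin{equation}\label{eq:leaf}
\|\bar X_v(z(t,\kappa))-\bar X_v(z(t',\kappa))\|_r\le c|t-t'|^{1/r}.
\end{equation}

\noindent\textbf{The functionals.} Let $t_p=1+p/N$ for $0\le p\le N$. Split $(1,2]$ into the bins $\mathcal B_i=(1+(i-1)/B,\,1+i/B]$, whose endpoints are among the $t_p$. For a function $h$ of the colour, set
\[
\cT_{a,I}(h)=\sum_\kappa\ \sum_{i\in I}\ \sum_{p:\,t_p\in\mathcal B_i}\mathrm{Re}\big(\hat Q_{a,\kappa}e^{\ii Mt_p}\big)\big[h(z(t_p,\kappa))-h(z(t_{p-1},\kappa))\big].
\]
Write $\cT(h)$ for the array of these numbers over all $(a,I)$, and $|\cdot|$ for its Euclidean norm.

\medskip\noindent\textbf{Amplitudes and seeds.} Call the leaves in $[k]^{L-1}$ \emph{retained}; only these enter $\bar\psi^k$. Put
\[
J_i=\bar\psi^k(z(1+i/B,0))-\bar\psi^k(z(1+(i-1)/B,0)).
\]
If some retained leaf has $T_v\in\mathcal B_i$, take the lexicographically first one and define
\[
A_i=J_i\cos(MT_v),\qquad s_i=\sign y_v .
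\]
Otherwise let $A_i=0$ and let $s_i$ be a new independent uniform vector. The variables $\psi(0)$, $A$ and $T_v$ do not depend on the last $d$ coordinates of the vectors $w_v$. Those coordinates are independent and symmetric, and different bins use different leaves. Hence the $s_i$ are iid uniform and independent of $(\psi(0),A)$.

Let $\cT^*_{a,I}=\sum_{i\in I}A_iQ_a(s_i)$ and $\gamma=\min(1,\nu(2-r)/5)$. We shall prove:
\begin{itemize}
\item[L1)] $|\cT(\bar\psi^k)-\cT^*|=O_P(\sqrt m/k)$;
\item[L2)] $|\cT(\bar\psi-\bar\psi^k)|=O_P(\sqrt m\,k^{-\gamma})$;
\item[L3)] $|\cT(\psi(R\,\cdot)-\bar\psi)|=O_P(1/k)$.
\end{itemize}
We choose $k$ so that $\sqrt m\,k^{-\gamma}=o(\varepsilon)$. These three estimates then give
\begin{equation}\label{eq:approx}
|\cT(\psi(R\,\cdot))-\cT^*|=o_P(\varepsilon).
\end{equation}
With this choice of $k$ we also prove:
\begin{itemize}
\item[L4)] the amplitudes satisfy A1) and A2).
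\end{itemize}

\subsection*{Proof of L1}
Call the outcome \emph{good} if the retained leaves satisfy three conditions: all $|y_{v,j}|$ lie in $[1/V,V]$; no bin contains two of the $T_v$; and every $T_v$ is farther than $\ell/(Bk^L)$ from all endpoints of bins. A ratio of two iid symmetric Stable variables exceeds $V$ in modulus with probability at most $cV^{-\min(1,\alpha)/2}$. By this bound and (\ref{eq:dens}), the three conditions fail with probabilities at most
\[
ck^LV^{-\min(1,\alpha)/2},\qquad ck^{2L-2}/B,\qquad c/k .
\]
Fix $c_1$ so that the first tends to zero. Then the outcome is good with probability $1-o(1)$.

For a good outcome, $|T_v^\kappa-T_v|\le\ell V^3/M=\ell/(Bk^L)$ for all retained $v$ and all $\kappa$. So $T_v^\kappa$ and $T_v$ lie on the same side of every endpoint. Consequently the values of $t\mapsto\bar\psi^k(z(t,\kappa))$ at the endpoints do not depend on $\kappa$. On a bin containing no retained $T_v$, this function is constant. On a bin $\mathcal B_i$ containing $T_v$, it has one jump, of size $J_i$, located at $T_v^\kappa$. The first grid point $t_p$ after the jump satisfies $Mt_p=MT_v+\langle\kappa,y_v\rangle+O(M/N)$. By (\ref{eq:trig}),
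\[
\cT_{a,\{i\}}(\bar\psi^k)=J_i\big[\cos(MT_v)\tilde Q_a(y_v)+O(\Lambda M/N)\big]=A_iQ_a(s_i)+O(|J_i|/V).
\]
At most $k^{L-1}$ of the $J_i$ are nonzero, and each is at most $2k|\xi_1|$ in modulus. The array of errors therefore has norm $O_P(\sqrt m\,k^L/V)$. \qed

\subsection*{Proof of L2}
Let $\Delta_{p,\kappa}$ be the increment of $\bar\psi-\bar\psi^k$ from $z(t_{p-1},\kappa)$ to $z(t_p,\kappa)$. Fix $q>2$ and $\theta<1$. Lemma \ref{lem:comp}b) with (\ref{eq:leaf}), and Lemma \ref{lem:comp}a), give respectively
\[
\max_{p,\kappa}\|\Delta_{p,\kappa}\|_r=O_P(N^{-\theta/r}),\qquad\max_{p,\kappa}\|\Delta_{p,\kappa}\|_q=O_P(k^{-\nu\theta}).
\]
Define $\vartheta$ by $1/2=\vartheta/r+(1-\vartheta)/q$. By H\"older's inequality,
\[
N\max_{p,\kappa}\|\Delta_{p,\kappa}\|_2^2=O_P\big(N^{1-2\vartheta\theta/r}\,k^{-2\nu\theta(1-\vartheta)}\big).
\]
As $q\to\infty$ and $\theta\to1$, the exponent of $N$ tends to $0$ and that of $k$ tends to $-\nu(2-r)$. Since $N$ is a fixed power of $k$, we can fix $q$ and $\theta$ so that the right-hand side is $O_P(k^{-\nu(2-r)/2})$.

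Condition on all the $\xi_v$ and on the biases of internal nodes. Then $\bar\psi(z)-\bar\psi^k(z)$ is a.s.\ a square integrable function of the signs $(\sign\langle w_v,z\rangle)_v$, the same function for all $z$. For each $\kappa$ these signs have the form required by Lemma \ref{lem:osc}, because $\Prob(1<T_v^\kappa\le2)\le1/2$ by symmetry. Apply that lemma, take the expectation given $\mathcal G$, and sum over $\kappa$ by Minkowski's inequality. This gives
\[
\|\cT_{a,I}(\bar\psi-\bar\psi^k)\|_2^2\le2\Lambda^2\,\frac{|I|N}B\max_{p,\kappa}\|\Delta_{p,\kappa}\|_2^2 .
\]
Since $\sum_I|I|=2B$, the sum over $(a,I)$ is $O_P(m\Lambda^2k^{-\nu(2-r)/2})=O_P(mk^{-2\gamma})$. The conditional Markov inequality completes the proof. \qed

\subsection*{Proof of L3}
For $z=z(t,\kappa)$, the variable $\langle w_v,z\rangle$ is symmetric Stable with scale at least $\sigma_w$. Outside an event of probability at most $cR^{-\min(1,\alpha)/2}$, we have $|\langle w_v,z\rangle|>2R^{-1/2}$ and $|b_v|\le R^{1/2}$. In that case H2) gives $|X_v(Rz)-\bar X_v(z)|\le cR^{-\beta/2}$. Hence $\|X_v(Rz)-\bar X_v(z)\|_r\le cR^{-\beta'}$ for a constant $\beta'>0$. By Lemma \ref{lem:comp}b), all the norms $\|\psi(Rz)-\bar\psi(z)\|_r$ are bounded by one variable of order $O_P(R^{-\beta'/2})$. The coefficients of all the $\cT_{a,I}$ have absolute sum at most $4mN\Lambda$. So the quantity in L3 is $O_P(mN\Lambda R^{-\beta'/2})$, which is $O_P(1/k)$ for $c_2$ large. \qed

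\subsection*{Proof of L4}
By (\ref{eq:leaf}) and Lemma \ref{lem:comp}b), $\sum_i\|J_i\|_r^r=O_P(B^{1-\theta})$ for every $\theta<1$. Since $|A_i|\le|J_i|$ and $B$ is polynomial, A1) follows.

For A2), we first show that, for all large $\lambda$,
\begin{equation}\label{eq:big}
\Prob\big(\max_i|A_i|\ge c\big)\ge c .
\end{equation}
Let $v^*=(1,\dots,1)$ be the first leaf and $T=T_{v^*}$. The law of $T$ has a density, gives positive mass to $(1,2]$, and does not depend on $\lambda$. By the Riemann--Lebesgue lemma, $\E[\cos^2(MT);1<T\le2]\to\Prob(1<T\le2)/2$. So the event $\{1<T\le2,\ |\cos MT|\ge1/2\}$ has probability bounded below.

Condition on such a value of $T$. Give every other leaf $v$ the value $\bar X_v(z(T,0))$, and compare the two evaluations of $\Psi^k$ in which $v^*$ has value $\phi_+$ or $\phi_-$. We claim that at each node on the path from $v^*$ to the root, the two values differ by a constant with probability bounded below.

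This holds at $v^*$. Suppose that the two values $X^\pm$ at the child $v1$ satisfy $\Prob(|X^+-X^-|\ge\delta)\ge\delta$. The two pre-activations at $v$ are
\[
b_v+\xi_{v1}X^\pm+\sum_{2\le j\le k}\xi_{vj}X^k_{vj}.
\]
The last sum is tight uniformly in $k$ and $T$, by (\ref{eq:type}). Choose $u_0\ge1$ such that $|\phi(u)-\phi(-u')|\ge|\phi_+-\phi_-|/2$ for $u,u'\ge u_0$. The weight $\xi_{v1}$ is independent of $X^\pm$. So, with probability bounded below, we have $|X^+-X^-|\ge\delta$ and $2\le\delta|\xi_{v1}|/(u_0+1)\le4$, while the last sum is bounded by a large constant. The bias $b_v$ is independent and has a positive continuous density. With conditional probability bounded below, it places the midpoint of the two pre-activations in $[-1,1]$. One of them is then at least $u_0$ and the other at most $-u_0$. This proves the claim.

At the root, the two pre-activations thus differ by at least $2$ with probability bounded below. For a good outcome with $T\in\mathcal B_i$, their difference is $\pm J_i$. This proves (\ref{eq:big}).

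Now $\Sigma=\sum_iA_iQ_m(s_i)$ has the law of the sum in A2). By (\ref{eq:big}) and the symmetry of the signs, $\Prob(|\Sigma|\ge c)\ge c/2$. By (\ref{eq:approx}), $\Sigma$ differs by $o_P(1)$ from the symmetric Stable variable $\cT_{m,[B]}(\psi(R\,\cdot))$. The scale of this variable is therefore bounded away from zero, so its density is bounded uniformly in $\lambda$. This gives A2). \qed

\subsection*{Conclusion: L1 + L2 + L3 + L4}
It remains to realize the functionals by images. Let $\mathcal Z$ be the set of all colours $Rz(t_p,\kappa)$ used above. There are polynomially many, and they are integer vectors because $MV$ and $N$ divide $R$. Write
\[
\cT_{a,I}(\psi(R\,\cdot))=\sum_{z\in\mathcal Z}c_z\psi(z),\qquad\text{where }\sum_zc_z=0\text{ and }|c_z|\le2\Lambda\le k
\]
for large $\lambda$. Put $H=k^2|\mathcal Z|$ and $\pi_z=(k+c_z)/H$. These numbers are nonnegative and sum to $1/k$. The image $x_{a,I}$ depends only on the first spatial coordinate. It has one stripe of colour $z$ and width $\lfloor P\pi_z\rfloor$ for each $z\in\mathcal Z$, and it is zero elsewhere. The image $x_0$ is defined in the same way with all $c_z=0$.

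The variable $f_{v,p}(x)$ depends only on the pixels within a fixed distance of $p$. For all but a fraction $c|\mathcal Z|/P$ of the positions, these pixels have a single colour. Since $|\phi|\le1$, for each of our images
\[
F(x)-\psi(0)-\sum_z\pi_z\big(\psi(z)-\psi(0)\big)=\sum_j\xi_j\Theta_j,\qquad|\Theta_j|\le c|\mathcal Z|/P,
\]
where the $\Theta_j$ do not depend on the root weights $\xi_j$. By (\ref{eq:type}), a sufficiently large polynomial $P$ makes the vector of these errors $o_P(\tau)$ in norm. Put
\[
U'=\psi(0)+\frac kH\sum_{z\in\mathcal Z}\big(\psi(z)-\psi(0)\big).
\]
By (\ref{eq:approx}), the vector $(F(x_0),(F(x_{a,I})))$ is at distance $o_P(\tau)$ from $(U',(U'+\cT^*_{a,I}/H))$. Two Gaussian laws with covariance $\tau^2\mathrm{Id}$ and means at distance $u$ are within TV distance $u/\tau$. So the labels are within TV distance $o(1)$ of (\ref{eq:ideal}) with $U'$ in place of $U$.

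The variable $U'$ may depend on the seeds, but the root bias hides this dependence. Indeed $U'-\psi(0)=O_P(1/k)$, again by (\ref{eq:type}). The bias $b_\emptyset$ enters $U'$ and $\psi(0)$ additively, and it does not enter $A$ or the $s_i$. Condition on everything except $b_\emptyset$, and use the continuity in $L^1$ of translations of its density. It follows that $(U',A,s)$ and $(\psi(0),A,s)$ are at TV distance $o(1)$. Theorem \ref{thm:emul} holds with $U=\psi(0)$. \qed

\section*{SM B}
Here we prove Theorem \ref{thm:main}.

\subsection*{Proof that i) implies iii)}
By C1) there is a local PRG $Q':\{\pm1\}^n\to\{\pm1\}^m$. Running $\lambda$ independent copies, we may assume $m\ge n+\lambda$. As in \citet{goldreich90}, we hide a bit in the choice between a pseudorandom and a random string. For $s=(e,s',s'')\in\{\pm1\}^{1+n+m}$ define the local map
\[
Q_a(s)=\begin{cases}Q'_a(s')&\text{if }e=1,\\ s''_a&\text{if }e=-1,\end{cases}\quad a\in[m],\qquad Q_{m+1}(s)=1,\qquad Q_{m+2}(s)=e .
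\]
Apply Theorem \ref{thm:emul} with $\varepsilon=\lambda^{-4}$. The training images are $x_0$, listed first, and the $x_{a,\{i\}}$ with $a\le m+1$. The test image is $x_{m+2,[B]}$.

The success probability of any rule changes by $o(1)$ if we use the labels (\ref{eq:ideal}), so we do. Put
\[
D_{a,I}=H(Y_{a,I}-Y_0)=\sum_{i\in I}A_iQ_a(s_i)+\varepsilon(Z_{a,I}-Z_0),\qquad\Sigma=\sum_iA_ie_i .
\]
With probability $1-o(1)$, all the noise terms are at most $\lambda^{-3}$ in modulus. By A2), the sign to be predicted equals $\sign\Sigma$ with probability $1-o(1)$.

\medskip\noindent\textbf{The posterior succeeds.} Choosing the sign with the larger posterior probability is optimal, so it suffices to give one successful rule. Let $I_0=\{i:|D_{m+1,\{i\}}|>1/\lambda\}$. When the noise terms are at most $\lambda^{-3}$, we have $|A_i|\ge1/(2\lambda)$ on $I_0$ and $|A_i|\le2/\lambda$ off $I_0$. Moreover,
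\[
Q_a(s_i)=\sign\big(D_{a,\{i\}}D_{m+1,\{i\}}\big),\qquad i\in I_0,\ a\in[m].
\]
Put $\hat e_i=1$ if this string of $m$ signs is in the range of $Q'$, and $\hat e_i=-1$ otherwise. A uniform string is in the range with probability at most $2^{-\lambda}$. So $\hat e_i=e_i$ for all $i\in I_0$ with probability $1-o(1)$. The estimate $\hat\Sigma=\sum_{i\in I_0}D_{m+1,\{i\}}\hat e_i$ then satisfies
\[
|\hat\Sigma-\Sigma|\le\lambda^{-3}|I_0|+\Big|\sum_{i\notin I_0}A_ie_i\Big| .
\]
By A1), $|I_0|\le(2\lambda)^r\sum_i|A_i|^r=O_P(\lambda^2)$. The set $I_0$ is a function of $(A,Z)$. Given $(A,Z)$, the last sum is centred, with variance at most $(2/\lambda)^{2-r}\sum_i|A_i|^r=o_P(1)$. Hence $\hat\Sigma-\Sigma=o_P(1)$. By A2), $\sign\hat\Sigma=\sign\Sigma$ with probability $1-o(1)$.

\medskip\noindent\textbf{Efficient circuits fail.} Suppose that an efficient circuit with values $\pm1$ outputs $\sign\Sigma$ with probability at least $1/2+c$ for infinitely many $\lambda$. Round $U$, $A/H$ and $\tau Z$ to polynomially many digits. Each label contains Gaussian noise, and A2) holds. So a fine enough rounding changes neither the digits read by the circuit nor $\sign\Sigma$, except with probability $o(1)$. The rounded variables are independent of the seeds. By averaging, we can fix their values so that the success probability is at least $1/2+c/2$.

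Success can now be decided by an efficient circuit from the bits $(e_i,Q'(s'_i),s''_i)_{i\in[B]}$. Replace the strings $Q'(s_i')$ by independent uniform strings, one at a time. As $Q'$ is a PRG and $B$ is polynomial, the success probability changes negligibly. After the last replacement the training labels are independent of $(e_i)$, and $\Sigma$ is symmetric. The success probability is then at most $1/2$, a contradiction. \qed

\subsection*{Proof that iii) implies ii)}
Take the problem in iii), and suppose that an efficient sampler has error at most $1/\lambda$ for infinitely many $\lambda$. Guess the sign of $\mu-Y_1$, reading $Y_1$ to accuracy $\tau/10$. Given $(Y_{\rm tr},\mu)$, this guess equals $\sign(\mu+\tau Z'-Y_1)$ with probability at least $1/3$. By iii) and the definition of the error, the latter sign differs from the posterior prediction with probability $o(1)$ along these $\lambda$. Hence the guess also differs from the posterior prediction with probability $o(1)$. It is therefore correct with probability $1-o(1)$, contradicting iii). \qed

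\subsection*{Proof that ii) implies i)}
Take the problem in ii). Put $\delta=\lambda^{-c_0-1}$, and let $\rho$ be a power of two within a factor two of $\delta\tau/K$. We first construct an $\NC^1$ map from a uniform string $s$ to $\tilde F(s)\in(\rho\Z)^K$, and a coupling under which
\begin{equation}\label{eq:nc}
\Prob\big(\max_j|\tilde F_j(s)-F(x_j)|>3\rho\big)\le c\delta .
\end{equation}
Replace $\Psi$ by $\Psi^k$ at every position of every image. By Lemma \ref{lem:comp}a), Markov's inequality and a union bound, for a large enough polynomial $k$ this changes every $F(x_j)$ by at most $\rho$, except with probability $\delta$.

The truncated tree has polynomially many independent parameters: signs, offsets, biases, first-layer weights and the exponential spacings of the Poisson processes. Except with probability $\delta$, these parameters and the reciprocals of the spacings are polynomially bounded. Since $L$ is fixed, all intermediate values are then polynomially bounded, and rounding errors are amplified by at most a polynomial factor. So it suffices to keep $O(\log\lambda)$ digits of every real parameter and intermediate value, with overflows clipped. Each rounded parameter can be generated from $O(\log\lambda)$ uniform bits, up to any inverse-polynomial TV error.

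The computation has a constant number of stages, each consisting of operations of two kinds. The first kind are functions of $O(\log\lambda)$ bits, such as $\phi$, products, powers, or reading the pixel at a given position. Every such function has circuits of depth $O(\log\lambda)$. The second kind are sums of polynomially many integers, which are in $\NC^1$. This proves (\ref{eq:nc}).

Add to each training coordinate of $\tilde F(s)$ an independent copy of $\rho\lfloor\tau Z/\rho\rfloor$, generated in the same way from further bits of $s$. Call the resulting vector $Q(s)$; the map $Q$ is in $\NC^1$. If $\mathcal U$ is independent and uniform on $[0,1)$, then $\tau Z$ is within TV distance $c\rho/\tau$ of $\rho\lfloor\tau Z/\rho\rfloor+\rho\,\mathcal U$. Together with (\ref{eq:nc}), this shows that $(Y_{\rm tr},Y_{\rm te})$ is within TV distance $c\delta$ of
\begin{equation}\label{eq:disc}
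\big(Q(s)+\rho\,\mathcal U,\ \tilde F_{\rm te}(s)+\tau Z'\big),
\end{equation}
where $\mathcal U$ now has iid uniform coordinates.

Suppose that $Q$ is not distributionally one-way. Then some efficient $\mathcal A$ makes $(\mathcal A(Q(s)),Q(s))$ and $(s,Q(s))$ $\delta$-close in TV for infinitely many $\lambda$. Consider the sampler that rounds the training labels down to $\rho\Z$, applies $\mathcal A$, and evaluates $\tilde F_{\rm te}$ on the result. Its error for the labels (\ref{eq:disc}) is at most $\delta$, so its true error is at most $c\delta<\lambda^{-c_0}$. This contradicts ii). Hence $Q$ is distributionally one-way, and C2) gives i). \qed

\section*{SM C}
Here we prove Theorem \ref{thm:holdout}. Apply Theorem \ref{thm:emul} to the local PRG $Q$ with $\varepsilon=1/\lambda$, and keep the images $x_0$ and $x_a=x_{a,[B]}$. As before, we use the labels (\ref{eq:ideal}).

The bias of each output of $Q$ is negligible and is a multiple of $2^{-\ell}$, so it vanishes for large $\lambda$. Thus each $\Sigma_a=\sum_iA_iQ_a(s_i)$ has the law of the sum in A2). In particular $u_a=\sign(Y_a-Y_0)$ equals $\sign\Sigma_a$ with probability $1-o(1)$, uniformly in $a$.

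\medskip\noindent\textbf{The posterior succeeds.} Let $I_0=\{i:|A_i|>\lambda^{-c_0/10}\}$. Round each $A_i$ to a multiple $\tilde A_i$ of $1/\lambda$, and put $\tilde\Sigma_a=\sum_{i\in I_0}\tilde A_iQ_a(s_i)$. By A1), with probability $1-o(1)$ we have $|I_0|\le\lambda^{c_0/4}$ and $\max_i|\tilde A_i|\le\lambda$. Also
\[
\sum_{i\notin I_0}A_i^2\le\lambda^{-c_0(2-r)/10}\sum_i|A_i|^r=o_P(1).
\]
Hence $\Sigma_a-\tilde\Sigma_a=o_P(1)$, uniformly in $a$. By A2), the function $a\mapsto\sign\tilde\Sigma_a$ disagrees with $u$ on a fraction $o_P(1)$ of $[m]$. With probability $1-o(1)$ this function is described by at most $\lambda^{c_0/4}$ seeds and rounded amplitudes. It then belongs to a deterministic class $\mathcal H$ with $\log|\mathcal H|=O(\lambda^{1+c_0/4})$.

Draw $\lceil\lambda^{1+c_0/2}\rceil$ iid uniform indices, independently of $a^*$, and select the member of $\mathcal H$ that best fits $u$ on them. Conditionally on the labels, Hoeffding's inequality and a union bound show that empirical and true disagreements differ by $o_P(1)$, uniformly over $\mathcal H$. So the selected function equals $u_{a^*}$ at $a^*$ with probability $1-o(1)$. The indices avoid $a^*$ with probability $1-o(1)$; if they do not, guess arbitrarily. This rule never reads $Y_{a^*}$, and the posterior does at least as well.

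\medskip\noindent\textbf{Efficient circuits fail.} Suppose that an efficient circuit outputs $\sign\Sigma_{a^*}$ with probability at least $1/2+c$ for infinitely many $\lambda$. Round and fix $U$, $A/H$ and $\tau Z$ as in SM B, and fix $a^*$ as well. Success is then decided by an efficient circuit from $Q(s_1),\dots,Q(s_B)$. Replacing these strings by independent uniform ones changes its probability negligibly. After the replacement, $\Sigma_{a^*}$ is symmetric and independent of the observed labels. The success probability is then at most $1/2$, a contradiction. \qed

\end{document}
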